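# Termination of Automatic Equivalence Proofs without Associativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimilarity of generalized regular expressions can be proved automatically by comparing derivatives. Every true goal has a finite proof when sums are taken modulo associativity, commutativity and idempotence. With fewer axioms, some true goals still have one and others do not. We show that the existence of a finite proof is decidable for every non-deterministic functor and every choice among these three axioms and the unit axiom. Without associativity, a provable goal has a proof with at most triply exponentially many pairs. For partial automata over two letters, three exponentials are necessary as soon as commutativity or idempotence is present. For these automata and idempotence alone, provability is EXPSPACE-complete. The lower bounds also hold for deterministic automata when the unit axiom is included.

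## 1. Introduction

Brzozowski [5] proved that a regular expression has finitely many derivatives once sums are identified modulo associativity, commutativity and idempotence (ACI). Silva, Bonsangue and Rutten [19] extended expressions, derivatives and this finiteness theorem to coalgebras of non-deterministic functors. These include streams, deterministic and partial automata, and labelled transition systems.

Bonsangue, Caltais, Goriac, Lucanu, Rutten and Silva [4] turned this theory into a tool built on the prover CIRC [17]. The prover takes derivatives of both sides of a goal and records the pairs it meets. It discards a pair whose sides are equal or are already related by the recorded pairs. In this tool the axioms for the sum are a switch: the command `(axioms on .)` adds ACI and the unit axiom. The authors observe that the prover may diverge without them, and they ask how the choice of axioms affects its performance.

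We ask what happens when only some of the axioms are on. *Can one tell in advance whether the prover will succeed, and how long may a successful session be?*

A few stream expressions show the possible outcomes. Let
$$\tau=\mu y.\,r\langle y\rangle,\qquad \sigma=\mu x.\,r\langle x\oplus\tau\rangle .$$
Both denote the stream of zeros. The goal $\mu x.\,r\langle x\oplus x\rangle=\tau$ has no finite proof without axioms, but with idempotence one pair suffices. The goal $\sigma=\tau$ has none even with commutativity, idempotence and unit together, because the tails $\sigma\oplus\tau$, $(\sigma\oplus\tau)\oplus\tau,\dots$ remain distinct. The goal $\sigma=r\langle\sigma\oplus\tau\rangle$ is proved in one step with no axioms, although both sides have infinitely many derivatives. Our question is therefore different from asking whether an expression generates a finite automaton.

Our results are the following. The size of a proof is its number of pairs.

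- For every functor and each of the sixteen sets of axioms, it is decidable whether a goal has a finite proof (Corollary 1).
- Without associativity, a provable goal of size $n$ has a proof of size $\exp_3(O(n\log n))$, where $\exp_3(x)=2^{2^{2^x}}$ (Corollary 1). Provability is then in co-2NEXPTIME, and in EXPSPACE if commutativity is absent too (Theorem 2).
- Suppose that associativity is absent and commutativity or idempotence is present. For partial automata over two letters, provability is EXPSPACE-hard, and some provable goals require proofs of size $\exp_3(n^{\Omega(1)})$. The same holds for deterministic automata if the unit axiom is present (Theorem 3).

The lower bounds arise because either commutativity or idempotence lets a single equation between sums express a disjunction of equations. The prover can then be made to execute counter programs with disequality tests.

*Organization of the paper.* Section 2 fixes the expressions and the notion of proof. Section 3 describes derivatives as endomorphisms of a free algebra. Section 4 proves decidability and the bound on proof size. Section 5 gives the complexity upper bounds and Section 6 the lower bounds. Section 7 discusses related work and open cases.

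## 2. Generalized Regular Expressions modulo Axioms

The definitions of functors, expressions and derivatives are those of [4, 19].

**Functors and expressions.** Non-deterministic functors are given by
$$\mathcal G::=\mathsf{Id}\mid \mathsf B\mid \mathcal G\boxplus\mathcal G\mid\mathcal G\times\mathcal G\mid\mathcal G^A\mid\mathcal P_\omega\mathcal G,$$
where $\mathsf B$ is a finite join-semilattice, $A$ is a finite set, and $X\boxplus Y=X\uplus Y\uplus\{\bot,\top\}$. We fix a functor $\mathcal G$, leaving aside the trivial case $\mathcal G=\mathsf{Id}$. Constants in asymptotic notation may depend on $\mathcal G$. The set $\mathsf{Exp}_{\mathcal G}$ consists of the closed, guarded, well-typed expressions of the grammar
$$\varepsilon::=\emptyset\mid x\mid\varepsilon\oplus\varepsilon\mid\mu x.\varepsilon\mid b\mid l\langle\varepsilon\rangle\mid r\langle\varepsilon\rangle\mid l[\varepsilon]\mid r[\varepsilon]\mid a(\varepsilon)\mid\{\varepsilon\}.$$

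**Derivatives.** Each ingredient of $\mathcal G$, that is, each functor used in building it, has a constant *Empty* and a binary operation *Plus*.

- At $\mathsf{Id}$ they are $\emptyset$ and $\oplus$.
- At $\mathsf B$ they are bottom and join, and at $\mathcal P_\omega$ they are the empty set and union.
- On products and exponents they are defined componentwise.
- At $\boxplus$, *Empty* is $\bot$ and is neutral, and $\top$ is absorbing. *Plus* acts inside equal injections and gives $\top$ on different ones.

The map $\delta\colon\mathsf{Exp}_{\mathcal G}\to\mathcal G(\mathsf{Exp}_{\mathcal G})$ is defined ingredient by ingredient. At $\mathsf{Id}$ it is the identity. Elsewhere,
$$\delta\emptyset=\mathit{Empty},\quad \delta(\varepsilon\oplus\varepsilon')=\mathit{Plus}(\delta\varepsilon,\delta\varepsilon'),\quad \delta(\mu x.\varepsilon)=\delta(\varepsilon[\mu x.\varepsilon/x]),$$
$$\delta b=b,\quad\delta(l\langle\varepsilon\rangle)=\langle\delta\varepsilon,\mathit{Empty}\rangle,\quad\delta(l[\varepsilon])=\kappa_1(\delta\varepsilon),\quad\delta\{\varepsilon\}=\{\delta\varepsilon\},$$
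and symmetrically for $r$. The function $\delta(a(\varepsilon))$ sends $a$ to $\delta\varepsilon$ and all other letters to *Empty*.

**Axioms and proofs.** Let $T$ be a subset of the axioms
$$\begin{array}{ll}
(\mathsf A)\ \ (\varepsilon_1\oplus\varepsilon_2)\oplus\varepsilon_3=\varepsilon_1\oplus(\varepsilon_2\oplus\varepsilon_3),&(\mathsf C)\ \ \varepsilon_1\oplus\varepsilon_2=\varepsilon_2\oplus\varepsilon_1,\\
(\mathsf I)\ \ \varepsilon\oplus\varepsilon=\varepsilon,&(\mathsf U)\ \ \varepsilon\oplus\emptyset=\varepsilon=\emptyset\oplus\varepsilon.
\end{array}$$
Let $E$ be $\mathsf{Exp}_{\mathcal G}$ modulo renaming of bound variables and the congruence generated by $T$. By induction on ingredients, *Plus* and *Empty* satisfy the axioms of $T$ modulo this congruence. Substitution also respects it. Hence $\delta$ induces a coalgebra structure on $E$, whose elements we call *states*.

A *goal* is an equation between two expressions, read as a pair of states. Its size is its number of symbols, including the equality sign. It is *true* if its sides are bisimilar.

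**Definition 1.** A *$T$-proof* of a goal is a finite relation $R\subseteq E\times E$ such that the equivalence relation generated by $R$ is a bisimulation containing the goal.

The hypotheses collected in a successful CIRC session form such a relation [4, Section 5]. We disregard the cap that the tool puts on the number of steps.

## 3. An Algebraic View on Derivatives

**Free algebras.** We now write $\oplus$ as a product. Let $F(Y)$ be the free algebra on $Y$ with a binary product and a two-sided unit $1$, subject to those of $\mathsf A,\mathsf C,\mathsf I$ that lie in $T$. The *support* $\operatorname{supp}(t)$ is the set of generators occurring in $t$.

An *atom* is the class of an expression whose outermost symbol is not $\oplus$. When $\mathsf U\in T$, we do not count $\emptyset$ as an atom. The axioms mention only $\oplus$ and $\emptyset$. So $E$ is the free algebra on the atoms, with $\emptyset=1$, if $\mathsf U\in T$, and is that algebra without $1$ otherwise.

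If $\mathsf A,\mathsf I\in T$, then $F(Y)$ is finite for finite $Y$ [8]. In the other associative cases its elements are words or multisets. If $\mathsf A\notin T$, its elements are $1$ and binary trees with leaves in $Y$. The trees are unordered if $\mathsf C\in T$, and siblings are distinct if $\mathsf I\in T$.

The *parts* of a word, multiset or tree are $1$ and its factors, submultisets or subtrees, respectively. Structural induction gives two facts about a homomorphism $h$ between free algebras.

- **(F1)** $h$ maps parts of $t$ to parts of $h(t)$.
- **(F2)** For trees, every part of $h(t)$ is the image of a part of $t$, or is a part of $h(x)$ for some $x\in\operatorname{supp}(t)$.

**Positions and shapes.** Fix a goal $\pi_0$ of size $n$. The *closure* of a subexpression is obtained by repeatedly replacing its free variables by the $\mu$-expressions that bind them. Let $X$ consist of the atoms that are closures of subexpressions of the goal, together with $\emptyset$ if $\mathsf U\notin T$. Then $|X|\le n$. By guardedness, every state occurring in $\delta x$, for $x\in X$, is a product of $O(n)$ elements of $X$. Let $K$ be the set of states that occur under a powerset in some $\delta x$. It has polynomial size.

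Expand the exponents of $\mathcal G$ into products. A *position* is an occurrence of $\mathsf{Id}$ outside every $\mathcal P_\omega$, and $\Sigma$ is the set of positions. An element of $\mathcal G(E)$ has an *entry* at a position unless the way there is blocked by $\bot$, $\top$ or the opposite injection. Its *shape* is obtained by blanking these entries. Sets remain in the shape.

For $p\in\Sigma$, define an endomorphism $h_p$ of $F(X)$ by letting $h_p(x)$ be the entry of $\delta x$ at $p$, or $1$ if there is none. All these data are computable. If $\mathsf A\notin T$ they are computable in exponential time, since closures have at most exponential size.

**Lemma 1.** *Let $t\in F(X)$ be a state. The shape of $\delta t$ depends only on $\operatorname{supp}(t)$, and the states inside it lie in $K$. If $\delta t$ has an entry at $p$, that entry is $h_p(t)$.*

*Proof.* By induction on ingredients, *Plus* induces a semilattice operation on shapes, whose unit is the shape of *Empty*. At powersets it is union. This gives the first sentence.

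For the second, let $t=t_1t_2$ and use induction. The entry of $\delta t$ is the product of the entries of those $\delta t_i$ that have one. An entry can be lost under *Plus* only through the appearance of $\top$ on the way to it, and $\top$ is absorbing. So if $\delta t$ has an entry at $p$ and $\delta t_i$ has none, then no atom of $t_i$ has one, and $h_p(t_i)=1$. ∎

**Orbits.** The *type* of a pair $(s,t)$ is $(\operatorname{supp}(s),\operatorname{supp}(t))$. A position $p$ is *enabled* at this type if both $\delta s$ and $\delta t$ have an entry at $p$. The type of $(h_p(s),h_p(t))$ depends only on $p$ and the type of $(s,t)$. Types thus form a partial deterministic automaton over $\Sigma$ with at most $4^n$ states.

For $w=p_1\cdots p_m$ put $h_w=h_{p_m}\circ\dots\circ h_{p_1}$, acting on pairs componentwise. A word $w$ is *live* for a pair $\pi$ if it labels a path from the type of $\pi$ and the components of $h_w(\pi)$ differ. Prefixes of live words are live. Put
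$$\operatorname{Orb}(\pi)=\{h_w(\pi)\mid w\text{ is live for }\pi\}.$$
Two shapes *match modulo* a relation $P$ if they coincide outside powersets and their corresponding sets are related by the relation lifting of $P$.

**Proposition 1.** *The goal $\pi_0$ has a $T$-proof if and only if there is a set $P$ with $\pi_0\in P\subseteq (K\times K)\cup\{\pi_0\}$ such that, for every $\pi\in P$,*

1. *$\operatorname{Orb}(\pi)$ is finite, and*
2. *for every $(s,t)\in\operatorname{Orb}(\pi)$, the shapes of $\delta s$ and $\delta t$ match modulo $P$.*

*In that case $\bigcup_{\pi\in P}\operatorname{Orb}(\pi)$ is a $T$-proof. Every $T$-proof $R$ satisfies $|\operatorname{Orb}(\pi_0)|\le4|R|^2$.*

*Proof.* By Lemma 1, the lifting of a relation $B$ relates $\delta s$ to $\delta t$ exactly when their shapes match modulo $B\cap(K\times K)$ and $(h_p(s),h_p(t))\in B$ for all enabled $p$.

Given $P$, the union of the orbits and the diagonal contains $P$ and is therefore a bisimulation. So is the equivalence relation it generates [18].

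Conversely, let $B$ be the equivalence relation generated by a $T$-proof $R$. It has at most $4|R|^2$ pairs off the diagonal, and it contains the orbit of each of its pairs over $X$. Take $P=B\cap((K\times K)\cup\{\pi_0\})$. ∎

**Remark 1.** Suppose that $\mathcal G$ contains no powerset and that $\pi_0$ is true. Then $\pi_0$ is provable exactly when $\operatorname{Orb}(\pi_0)$ is finite. Every hypothesis that CIRC records lies in this orbit, and none is recorded twice. So provability coincides with termination of the prover. With powersets the prover makes choices, and our results concern the existence of a successful proof.

## 4. A Decision Procedure for Provability

The decision procedure rests on a bound for the depth of finite orbits.

**Theorem 1.** *Suppose that $T$ does not contain both $\mathsf A$ and $\mathsf I$. There is a computable function $L$ such that, whenever $\operatorname{Orb}(\pi)$ is finite, each of its elements is $h_w(\pi)$ for a live word of length at most $L(n)$. If $\mathsf A\notin T$, then $L(n)=2^{2^{O(n\log n)}}$.*

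The proof is an induction on rank and uses two lemmas.

The *rank* of a homomorphism $F(Y)\to F(X)$ is the least $d$ such that it factors through the free algebra on $d$ generators. For multisets we use instead the rank of its integer matrix.

For a type $\tau$, let $F_\tau$ be the subalgebra generated by its two supports. For a path $v$ starting at $\tau$, let $\rho(v)$ be the rank of $h_v$ restricted to $F_\tau$, and let $U(v)=h_v(F_\tau)$. If $v$ ends at $\tau'$, then $U(v)\subseteq F_{\tau'}$. Hence $\rho(uv)\le\min(\rho(u),\rho(v))\le n$.

**Lemma 2.** *(a) If $\rho(uv)=\rho(u)$, then $h_v$ is injective on $U(u)$.*

*(b) $U(u)$ has at most $n!$ automorphisms, and the order of each divides $n!$.*

*Proof.* (a) For multisets this is linear algebra. For words and trees we use the following *defect property*: a non-injective homomorphism $f\colon F(Y)\to F(X)$ has rank less than $|Y|$. For words this is the defect theorem [10, Chapter 1].

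For trees, it is clear if $f$ sends a generator to $1$. Otherwise choose $s\ne t$ with $f(s)=f(t)$ and least total size. By minimality, distinct siblings in $s$ or $t$ have distinct images. So $f(s)$ and $f(t)$ arise by plain substitution, with no use of idempotence. If $s$ and $t$ were both products, their children would have equal images, possibly after a swap when $\mathsf C\in T$. Minimality would then give $s=t$. So one of them, say $s$, is a generator $y$. It does not occur in $t$, because $f(y)$ is not a proper subtree of itself. Thus $f$ factors through $F(Y\setminus\{y\})$ by the substitution $y\mapsto t$.

Now factor the restriction of $h_u$ as $k\circ f$ through $\rho(u)$ generators. If $h_v\circ k$ were not injective, the defect property would give $\rho(uv)<\rho(u)$. So $h_v$ is injective on the image of $k$, which contains $U(u)$.

(b) Call $t\in U(u)\setminus\{1\}$ irreducible if it is not a product of two elements of $U(u)$ different from $t$. Such factors would be smaller than $t$, so the irreducibles generate $U(u)$. They belong to every generating set, so there are at most $n$ of them. An automorphism permutes them and is determined by this permutation. ∎

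The next lemma says that among many concatenations of high rank, a large number can be recombined with one another.

**Lemma 3.** *There is a computable bound $\chi(\ell)$, depending also on $n$, with the following property. Let $u_1v_1,\dots,u_mv_m$ be paths of rank at least $r$, with $|u_i|=|v_i|=\ell\geq 1$. Then there is a set $J$ of at least $m/\chi(\ell)$ indices such that $u_iv_j$ is a path of rank at least $r$ for all $i,j\in J$. If $\mathsf A\notin T$, one can take $\chi(\ell)=(n\ell)^{O(n^2)}$.*

*Proof.* In general we group the indices by the path $v_i$, which gives $\chi(\ell)=4^n|\Sigma|^\ell$.

Suppose $\mathsf A\notin T$. Let $S_i$ consist of $X$ and the parts of all $h_{u_iv_i}(x)$. By (F2), each letter adds $O(n^2)$ parts, so $|S_i|\le s$ for some $s=O(n^2\ell)$ with $s\ge n$. Take a field $\mathbb F$ with $q$ elements, where $4s^2\le q\le8s^2$.

We turn $\mathbb F^X$ into a random algebra with unit $0$. For each pair of nonzero vectors, choose their product independently and uniformly in their span. Use unordered pairs if $\mathsf C\in T$, and put $ee=e$ if $\mathsf I\in T$. Let $\eta\colon F(X)\to\mathbb F^X$ be the homomorphism that sends $X$ to the standard basis.

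Subspaces are subalgebras. So for any path $v$ from $\tau$, the vectors $\eta(h_v(x))$, with $x$ a generator of $F_\tau$, span a space of dimension at most $\rho(v)$. Call $i$ *good* if this dimension is at least $r$ for $v=u_iv_i$.

*Each index is good with probability at least $1/2$.* Consider a second experiment, which processes $S_i$ in order of height. It gives each product $t=t_1t_2$ the vector
$$\nu(t)=\alpha_t\nu(t_1)+\beta_t\nu(t_2),$$
with independent uniform coefficients, starting from $\nu=\eta$ on $X\cup\{1\}$. Until two elements of $S_i$ receive the same vector, each step of $\eta$ consults a fresh random entry of the multiplication table. So the two experiments can be coupled to agree up to that moment. Until then each new vector is uniform in a nonzero subspace. A collision therefore occurs with probability at most $s^2/q$.

View $S_i\setminus\{1\}$ as a graph with edges from trees to their children. Its *outputs* are the trees $h_{u_iv_i}(x)$ considered above. A set of vertices that meets all paths from outputs to $X$ generates the outputs, so it has at least $r$ elements. By Menger's theorem there are $r$ vertex-disjoint such paths. Setting the coefficients along these paths to $1$ and all others to $0$ shows that some $r\times r$ minor of the output vectors is a nonzero polynomial in the $\alpha_t,\beta_t$. Its degree is at most $ns$. By the Schwartz–Zippel lemma it vanishes with probability at most $s^2/q$. This proves the claim.

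Fix a multiplication table for which at least half of the indices are good. Group the good indices by the starting type of $v_i$ and by the tuple $(\eta(h_{v_i}(x)))_{x\in X}$. There are at most $4^nq^{n^2}$ groups. If $i$ and $j$ lie in one group, then $u_iv_j$ is a path and
$$\eta\circ h_{u_iv_j}=\eta\circ h_{v_j}\circ h_{u_i}=\eta\circ h_{u_iv_i}.$$
Hence $\rho(u_iv_j)\ge r$. ∎

*Proof of Theorem 1.* Let $w$ be a shortest live word leading to a given element of the orbit. Let $L_r$ be the greatest length of a factor of $w$ of rank at least $r$, or $0$ if there is none. Thus $L_{n+1}=0$ and $L_0=|w|$. Put
$$k=n!,\qquad D=2k^k+1,\qquad\ell=L_{r+1}+1,\qquad m=(D+1)\chi(\ell).$$
We claim that $L_r<\ell(m+1)$. This recurrence gives a computable bound. If $\mathsf A\notin T$, each of its $n+1$ steps multiplies the logarithm by $O(n^2)$ and adds $2^{O(n\log n)}$, which gives the stated estimate.

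Suppose the claim fails. Then $w$ has a factor $v_1\cdots v_{m+1}$ of rank at least $r$, with $|v_i|=\ell$. Each $v_i$ and each $v_iv_{i+1}$ has rank exactly $r$, since it is longer than $L_{r+1}$. Apply Lemma 3 to the paths $v_iv_{i+1}$, and choose $i_0<\dots<i_D$ in $J$. Put
$$U_a=U(v_{i_a})\quad(0\le a\le D),\qquad c_a=v_{i_{a-1}+1}\cdots v_{i_a}\quad(1\le a\le D).$$
All $c_a$ are loops at one type $\tau$. Applying Lemma 2(a) block by block shows that $h_{c_b}$ restricts to an injective homomorphism $\theta_{ab}\colon U_a\to U_b$, for all $a\geq0$ and $b\ge1$.

*The maps $\theta_{ab}$ with $a,b\ge1$ are isomorphisms.* Let $u$ be the prefix of $w$ ending with $v_{i_0}$. The components of $h_u(\pi)$ are distinct elements of $U_0$. By injectivity, $uc$ is live for every product $c$ of the loops $c_a$. By (F1), for each generator $x$ of $F_\tau$, the element $h_c(x)$ is a part of a component of $h_{uc}(\pi)$. As the orbit is finite, the maps $h_c$ have only finitely many restrictions to $F_\tau$. So the injective map $\theta_{ba}\circ\theta_{ab}$ has finitely many powers, and is bijective. This holds for all $a,b\geq1$, which proves the assertion.

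*The word $w$ can be shortened.* For $1\le a\le b$, let $\varphi_{ab}\colon U_a\to U_b$ be the isomorphism induced by $c_{a+1}\cdots c_b$. Colour each pair $a<b$ of odd indices by the automorphism
$$\varphi_{1b}^{-1}\circ\theta_{ab}\circ\varphi_{1a}$$
of $U_1$. There are at most $k$ colours and $k^k+1$ odd indices.

Some sequence $a_0<\dots<a_k$ has all its consecutive pairs of one colour $\gamma$. Otherwise, label each index by the lengths of the longest increasing paths of each colour ending there. These labels would be pairwise distinct and would take at most $k^k$ values.

Since $\gamma^k$ is the identity,
$$\theta_{a_{k-1}a_k}\circ\dots\circ\theta_{a_0a_1}=\varphi_{1a_k}\circ\gamma^k\circ\varphi_{1a_0}^{-1}=\varphi_{a_0a_k}.$$
The pair reached just after $c_{a_0}$ has its components in $U_{a_0}$. So we may replace the factor $c_{a_0+1}c_{a_0+2}\cdots c_{a_k}$ of $w$ by $c_{a_1}c_{a_2}\cdots c_{a_k}$ without changing the resulting pair. This deletes at least the loops of even index in that factor, contradicting the choice of $w$. ∎

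**Corollary 1.** *For every $\mathcal G$ and $T$, it is decidable whether a goal has a $T$-proof. If $\mathsf A\notin T$, a provable goal of size $n$ has a $T$-proof with at most $\exp_3(O(n\log n))$ pairs.*

*Proof.* If $\mathsf A,\mathsf I\in T$, all orbits are finite and can be enumerated. Otherwise, by Theorem 1, an orbit is finite exactly when the live words of length $L(n)+1$ yield no pair that shorter live words do not yield. A finite orbit then has at most $\sum_{i\le L(n)}|\Sigma|^i$ elements. Both statements follow from Proposition 1. ∎

## 5. A Decision Procedure in Exponential Space

Enumerating an orbit takes triply exponential time. We do better by evaluating its pairs in small algebras.

**Theorem 2.** *For every $\mathcal G$, the existence of a $T$-proof is in co-2NEXPTIME if $\mathsf A\notin T$, and in EXPSPACE if $T\subseteq\{\mathsf I,\mathsf U\}$.*

For the second bound we need algebras with very short descriptions. The next lemma builds them by the isolation technique of [1, 14].

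**Lemma 4.** *Let $T\subseteq\{\mathsf I,\mathsf U\}$ and $N=2^k$. There is a family of finite algebras $\mathcal M$, each with a homomorphism $\eta\colon F(X)\to\mathcal M$, such that:*

1. *members of the family and their elements can be written down, and products computed, in space polynomial in $n+k$;*
2. *for every set $S\subseteq F(X)$ of at most $N$ elements that is closed under parts, some $\eta$ in the family is injective on $S$.*

*Proof.* A member is specified by primes $q,m_0,\dots,m_{k+1}\le N^{O(1)}$ and by elements $y_0,\dots,y_{k+1}$ and $(e_x)_{x\in X}$ of $\mathbb F_q$. Put
$$z_j=\prod_iy_i^{\,2^j\bmod m_i}.$$
The carrier consists of a unit and $\{0,\dots,N\}\times\mathbb F_q$. We set $\eta(x)=(0,e_x)$ and
$$(j_1,f_1)(j_2,f_2)=(j,\;z_jf_1+f_2),\qquad j=\min(N,\max(j_1,j_2)+1).$$
If $\mathsf I\in T$, we make the exception that the product of an element with itself is that element. Property 1 is clear.

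For property 2, regard the $z_j$ and $e_x$ as indeterminates. For trees in $S$, define $P_x=e_x$ and $P_{t_1t_2}=z_jP_{t_1}+P_{t_2}$, where $j<N$ is the height of $t_1t_2$. The variable $z_j$ occurs in neither $P_{t_1}$ nor $P_{t_2}$. So $P_t$ determines $t$, by induction.

Each branch of $t$ contributes a distinct monomial $e_x\prod_{j\in J}z_j$. Here $x$ is its leaf, and $J$ is the set of heights of the nodes at which it turns left. These sets $J$ are recognized by a deterministic automaton whose states are $S$ and a dead state. For $j=N,\dots,1$ it reads whether $j\in J$. At a tree of height $j$ it moves to the indicated child. At any other tree it stays if $j\notin J$ and dies otherwise.

Take the product of two copies of this automaton. It has $W\le(N+1)^2$ states. For a dyadic subinterval $I$ of $\{1,\dots,N\}$ and states $\alpha,\beta$, let $\mathcal J(I,\alpha,\beta)$ be the family of subsets of $I$ that lead from $\alpha$ to $\beta$. Put
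$$\omega_i(J)=\sum_{j\in J}(2^j\bmod m_i).$$
Any $N^{O(1)}$ distinct sets $J$ receive distinct weights $\omega_i(J)$ for a suitable prime $m_i\le N^{O(1)}$. Indeed, it suffices that $m_i$ divide no difference of the numbers $\sum_{j\in J}2^j$, and each difference has at most $N+1$ prime factors.

We choose $m_0,\dots,m_k$ so that every nonempty $\mathcal J(I,\alpha,\beta)$ with $|I|=2^i$ has a unique member minimizing $(\omega_0,\dots,\omega_i)$ lexicographically. For $i=0$ take $m_0=3$. For $i>0$, a member minimizing $(\omega_0,\dots,\omega_{i-1})$ is determined by the state reached at the midpoint of $I$, by the induction hypothesis. This leaves at most $NW^3$ candidates altogether, and we choose $m_i$ to separate them. Finally, we choose $m_{k+1}$ to separate the at most $W^2$ minimizers for the whole interval.

Let $t\ne t'$ be trees in $S$, and choose $x$ such that $e_x$ occurs in $P_t-P_{t'}$. The monomials containing $e_x$ have coefficients $\pm1$. They correspond to the sets leading from $(t,t')$ to a state with exactly one component equal to $x$. One of them has a strictly least weight vector. So $P_t-P_{t'}$ remains nonzero over every field when each $z_j$ is replaced by its monomial in the $y_i$.

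The product of all these differences has degree $N^{O(1)}$. For a prime $q$ exceeding this degree, it is nonzero at some point over $\mathbb F_q$. At that point, induction on height shows that $\eta(t)$ is the height of $t$ paired with the value of $P_t$. The exception for idempotence never applies, because siblings are then distinct and have distinct values. Hence $\eta$ is injective on $S$. ∎

*Proof of Theorem 2.* Let $\pi$ be one of the pairs allowed in Proposition 1. By Theorem 1 and (F2), there is a bound $H=O(n^2L(n))$ on the number of parts of $\pi$ and, if its orbit is finite, of every pair in it.

If the orbit is infinite, some pair in it has more than $H^2$ parts. A shortest live word leading to such a pair gives one with at most $H^2+O(n^2)$ parts. Let $N$ be the least power of two above this bound. Then $\log N$ is singly exponential.

Suppose $T\subseteq\{\mathsf I,\mathsf U\}$. The following nondeterministic procedure tests whether $\operatorname{Orb}(\pi)$ is infinite.

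1. Guess $\eta$ from Lemma 4.
2. Guess a path $w$ letter by letter *from its end*, together with its types. For the suffix $v$ read so far, store only the current type and the values $\eta(h_v(x))$ for $x\in X$. Initially, emit $\eta(1)$ and $\eta(x)$ for the generators $x$ of the last type.
3. When prefixing a letter $p$, emit $\eta(h_v(t))$ for all parts $t$ of $h_p(x)$, where $x$ ranges over the generators of the source type of $p$. These values are computable from the stored ones. Then update the stored values.
4. Stop at the type of $\pi$, and emit $\eta(h_w(t))$ for all parts $t$ of $\pi$.
5. Accept if the components of $\eta(h_w(\pi))$ differ and a strictly monotone subsequence of $H+1$ emitted values was selected along the way. Monotonicity refers to the order of binary encodings.

By (F1) and (F2), the emitted values are exactly the images of the parts of $h_w(\pi)$. Acceptance therefore implies that $w$ is live and that its pair has more than $H$ parts. The orbit is then infinite.

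Conversely, for an infinite orbit take the pair found above and an $\eta$ that is injective on its parts. More than $H^2$ distinct values are emitted. By the Erdős–Szekeres theorem, they contain a strictly monotone subsequence of length $H+1$.

Without the subsequence, the same procedure tests whether a finite orbit contains a pair of a prescribed type. By Lemma 1, this decides the second condition of Proposition 1. Both procedures use exponential space, and Savitch's theorem makes them deterministic. It remains to try all sets $P$.

For arbitrary $T$ without $\mathsf A$, replace step 1 by guessing a multiplication table with at most $N+1$ elements that satisfies the axioms, and the values of $\eta$ on $X$. A suitable table exists: keep the set of parts in question and collapse its complement in $F(X)$ to one element. The remaining steps search a graph of doubly exponential size. So a violation of Proposition 1 for every $P$ can be certified in nondeterministic doubly exponential time. ∎

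## 6. Goals with Very Long Proofs

Throughout this section, $\mathsf A\notin T$ and $T$ contains $\mathsf C$ or $\mathsf I$. The functor is that of partial automata, $\mathcal Q=(1\boxplus\mathsf{Id})^{\{a,b\}}$. If $\mathsf U\in T$, it may also be that of deterministic automata, $\mathcal D=2\times\mathsf{Id}^{\{a,b\}}$.

**Theorem 3.** *Under these assumptions:*

1. *there are provable goals of arbitrarily large size $n$ whose $T$-proofs all have at least $\exp_3(n^{\Omega(1)})$ pairs;*
2. *the existence of a $T$-proof is EXPSPACE-hard, even for true goals.*

*For $T=\{\mathsf I\}$ with $\mathcal Q$, and for $T=\{\mathsf I,\mathsf U\}$ with $\mathcal Q$ or $\mathcal D$, the problem is therefore EXPSPACE-complete.*

We first express disjunctions, then encode programs as goals, and finally construct programs that run for a long time.

**Disjunction.** Define a pair of trees by
$$\Gamma(p,q;y,z)=\begin{cases}\big((py)(qz),\ (pz)(qy)\big)&\text{if }\mathsf C\in T,\\[2pt]
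\big((py)(qz),\ ((py)(pz))((qy)(qz))\big)&\text{otherwise.}\end{cases}$$

**Lemma 5.** *If $p=q$ or $y=z$, the components of $\Gamma(p,q;y,z)$ are equal. If $p,q,y,z$ are pairwise distinct trees, the components differ, and their unordered pair determines the set $\{p,q,y,z\}$.*

*Proof.* If $p=q$, both components equal $(py)(pz)$, by commutativity in the first case and by idempotence in the second. If $y=z$, both equal $(py)(qy)$.

For pairwise distinct arguments, the trees $py,pz,qy,qz$ are pairwise distinct and idempotence does not apply anywhere. The components have different children in the first case and different heights in the second. In both cases, a component of least height has grandchildren $p,q,y,z$. ∎

**Programs.** A *program* is a finite directed graph whose edges carry instructions
$$y:=z,\qquad y:=y+1,\qquad y\ne z$$
over a finite set of registers. The last instruction is a guard, which blocks if the two values are equal. Three registers, called $0$, $\infty$ and $\infty'$, are read-only. The guard $0\ne\infty$ serves as a skip instruction.

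Values are formal expressions $y+j$, with $y$ a register name and $j\in\mathbb N$. The value $0+j$ is the *numeral* $j$. A *run* starts at an **arbitrary vertex**, with each register $y$ holding $y+0$. Its *trace* is the sequence of unordered pairs of values that it compares. An assignment counts as comparing $0$ with $\infty$.

**Lemma 6.** *From a program one can compute in polynomial time a true goal whose orbit is finite if and only if the program has no infinite run. The orbit has at least as many elements as there are traces of finite runs.*

*Proof.* **Step 1: from programs to substitutions.** Take generators $x_1,\dots,x_N$ consisting of:

- three *sentinels* $x_1,x_2,x_3$;
- two *flags* $x_4,x_5$, and two further flags $p_v,q_v$ for each vertex $v$;
- the registers, and one more generator $e$.

Represent the value $y+j$ by the tree $(\cdots(ye)\cdots)e$ with $j$ copies of $e$. Distinct values give distinct trees.

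Number the edges $1,\dots,k$. Suppose that edge $j$ goes from $v$ to $v'$ and compares $y$ with $z$. Let $g_j$ be the endomorphism that sends both $(p_{v'},q_{v'})$ and $(x_4,x_5)$ to $\Gamma(p_v,q_v;y,z)$, and all other flags to $p_v$. It also performs the assignment of the edge, if there is one, by $y\mapsto z$ or $y\mapsto ye$ for the registers concerned. It fixes the remaining generators.

For a sequence of edges $j_1,\dots,j_m$, put $g=g_{j_1}\circ\dots\circ g_{j_m}$. Then $g(y)$ is the value of register $y$ after the assignments of this sequence. Images of flags always contain a flag, and register values never do. Lemma 5 and induction on $m$ therefore give:

- $g(p_v)\ne g(q_v)$ exactly when the sequence is a run ending in $v$;
- $g(x_4)\ne g(x_5)$ exactly when it is a run, and these two trees then determine its trace.

Put
$$\pi=\Gamma\big(\Gamma(x_4,x_5;x_1,x_2);\,x_2,x_3\big).$$
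Then $g(\pi)$ is off the diagonal exactly for runs, and it determines the trace. Moreover,

> $(*)$ any homomorphism that identifies $x_1$ with $x_2$, or $x_2$ with $x_3$, sends $g(\pi)$ to the diagonal.

**Step 2: from substitutions to expressions.** Write $[\varepsilon,\varepsilon']$ for $a(r[\varepsilon])\oplus b(r[\varepsilon'])$ in the case of $\mathcal Q$, and for $r\langle a(\varepsilon)\oplus b(\varepsilon')\rangle$ in the case of $\mathcal D$. Its derivatives by $a$ and $b$ are $\varepsilon$ and $\varepsilon'$. For $\mathcal D$ this uses $\mathsf U$.

Let $M=2N-2$, and define $\iota$ on the integers $m\le M$ by
$$\iota(m)=1\ \ (m\le1),\qquad\iota(2)=2,\qquad\iota(2i-3)=\iota(2i-2)=i\ \ (3\le i\le N).$$
Let $\lambda(i)$ be the least positive $m$ with $\iota(m)=i$. For a tree $t$, let $\overline t$ be the sum obtained by replacing each $x_i$ by a fixed-point variable $\xi_{\lambda(i)}$. For $1\le m\le2M$ and $1\le j\le k$, define
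$$C_m=\mu\xi_m.[C_{m+1},D_{m,1}],\qquad D_{m,j}=\big[D_{m,j+1},\ \overline{g_j(x_{\iota(m-M)})}\big],$$
with $C_{2M+1}=\xi_{2M}$ and $D_{m,k+1}=\xi_1$. The expression $C_1$ is closed, since for $m\le M$ only $\xi_1$ occurs in $D_{m,j}$. Its size is polynomial.

Let $c_m$ be the closure of $C_m$. Following the $a$-branch of $c_m$, one meets exactly $2M-m+1$ binders before reaching a variable. The axioms preserve this number, so the $c_m$ are distinct atoms. Replacing $x_i$ by $c_{\lambda(i)}$ therefore gives an embedding $t\mapsto t^c$.

The goal is $\pi^c$. It involves only $c_1,c_2,c_3,c_5,c_7$, so its size is polynomial. It is true, because all states reached from it have both transitions and the same shape.

By construction,
$$h_a(c_m)=c_{\min(m+1,2M)},\qquad h_{ba^{j-1}b}(c_m)=g_j(x_{\iota(m-M)})^c,\qquad h_{ba^k}(c_m)=c_1 .$$
So the word $a^Mba^{j-1}b$, which we call a *round*, sends $t^c$ to $g_j(t)^c$. Products of rounds thus lead from the goal exactly to the pairs $g(\pi)^c$.

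Now consider $a^dba^{j-1}b$ with $d\ne M$. After $a^d$, the sentinels stand at $c_{m_i}$, where $m_i=\min(i+d,2M)$ for $i=1,2,3$. Two adjacent numbers among $\iota(m_1-M),\iota(m_2-M),\iota(m_3-M)$ coincide. For $d<M$, the first two equal $1$. For $d>M$, it follows because $\iota$ takes each value from $3$ onwards twice. By $(*)$, this word sends $g(\pi)^c$ to the diagonal. So do $a^{2M}$ and all words $a^dba^k$.

Every live word is therefore a product of rounds that spells a run backwards, followed by fewer than $2M+k$ letters. If there is no infinite run, König's lemma leaves finitely many runs, and the orbit is finite. Conversely, the orbit contains a different pair for each trace, so an infinite run makes it infinite. ∎

**Clocks.** Since a run can start anywhere, a loop cannot rely on a bound computed earlier. Our clocks therefore rebuild their values at every tick. When ordering values, we treat every non-numeral as $\infty$.

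We define program fragments $\mathrm{Tick}_k$, each with two *clock registers* $y_k,y_k'$. The fragment $\mathrm{Reset}_k$ sets both to $\infty$. The fragment $\mathrm{Tick}_0$ has no path from its entry to its exit. Given $\mathrm{Tick}_k$, we define:

```
Copy_k(u_1,...,u_d ; z_1,...,z_d):
    z_1 := 0; ...; z_d := 0; Reset_k;
    repeat any number of times:
        Tick_k;
        for each i, optionally: (z_i ≠ u_i; z_i := z_i + 1)

Tick_{k+1}, with clock registers y, y':
    Copy_k(y, y' ; z, z');
    either (z' ≠ y'; y := z; y' := z')
    or     (z  ≠ y ; y := z; y' := ∞)
```

Each occurrence of $\mathrm{Copy}_k$ has private auxiliary registers. The size of $\mathrm{Tick}_k$ is $O(k)$. Put $B_0=0$ and $B_{k+1}=(B_k+1)(B_k+2)$, so that $B_k\ge2^{2^{k-1}}$ for $k\ge1$.

**Lemma 7.** *The following hold for arbitrary initial register values.*

1. *No infinite execution stays inside $\mathrm{Tick}_k$ or $\mathrm{Copy}_k$, wherever it starts.*
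2. *If nothing else modifies its clock registers, $\mathrm{Tick}_k$ can be executed from entry to exit at most $B_k$ times. After $\mathrm{Reset}_k$, this number is attainable.*
3. *The possible results of executing $\mathrm{Copy}_k$ from entry to exit are exactly the tuples of numerals with $z_i\le\min(u_i,B_k)$.*

*Proof.* We use induction on $k$. The statements about $\mathrm{Tick}_0$ are trivial.

The statements about $\mathrm{Tick}_k$ show that the loop in $\mathrm{Copy}_k$ terminates from any vertex. When $\mathrm{Copy}_k$ is started at its entry, the loop can make any number of iterations up to $B_k$, and no more. The guard prevents $z_i$ from passing a numeral $u_i$. This gives the statements about $\mathrm{Copy}_k$, and item 1 for $\mathrm{Tick}_{k+1}$.

Each complete execution of $\mathrm{Tick}_{k+1}$ leaves $(y,y')$ in the set
$$\{0,\dots,B_k\}\times\{0,\dots,B_k,\infty\},$$
which has $B_{k+1}$ elements. If the pair was already in this set, it decreases strictly in the lexicographic order. Starting from $(\infty,\infty)$, all elements can be visited in decreasing order. ∎

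*Proof of Theorem 3.* **Part 1.** Consider the program

```
Reset_k; repeat: (Tick_k; either 0 ≠ ∞ or 0 ≠ ∞')
```

By Lemma 7 it has no infinite run, and it has at least $2^{B_k}$ traces. Lemma 6 gives a true goal of size polynomial in $k$ whose orbit is finite and has at least $2^{B_k}$ elements. By Proposition 1, the goal is provable and every proof has at least $2^{B_k/2-1}$ pairs.

**Part 2.** Fix a language in EXPSPACE. We use the standard simulation of Turing machines by counter machines [7]. From an input, it produces in polynomial time a number $k$ in unary and a machine with increments, decrements and zero tests, such that the following holds. If the input is accepted, the machine goes from its initial state with zero counters to its final state with zero counters in between $1$ and $B_k$ steps. Otherwise it never reaches its final state.

Our program has registers $u_1,\dots,u_d$ for the counters and a *budget* register $u_0$. Each machine transition becomes a fragment

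```
Tick_k; Copy_k(u_0,...,u_d ; z_0,...,z_d); guard;
u_0 := z_0; ...; u_d := z_d; update
```

The initial ticks of all these fragments share one pair of clock registers. The guard and the update are as follows.

| transition | guard | update |
|---|---|---|
| increment counter $i$ | $z_0\ne u_0$ | $u_i:=u_i+1$ |
| decrement counter $i$ | $z_i\ne u_i$ | $u_0:=u_0+1$ |
| test counter $i$ for zero | none | $u_i:=0$ |

From the final state, a *restart* fragment sets $u_1,\dots,u_d$ to $0$, resets the shared clock, and returns to the initial state.

Suppose that the input is accepted, and start at the restart fragment. The budget initially holds a non-numeral, so the first transition can establish $u_0+\dots+u_d=B_k$. The accepting computation can then be simulated exactly, keeping this sum, and repeated forever.

Conversely, consider an infinite run. By Lemma 7, it passes through the restart fragment infinitely often. After one complete transition fragment, all $u_i$ are numerals. From then on their sum never increases, so it is eventually constant. A fragment that preserves the sum performs its machine transition exactly. In particular, a zero test preserves it only if the counter was zero. Between two sufficiently late restarts, the machine therefore runs correctly from its initial configuration to its final state. Hence the input is accepted.

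By Lemma 6 and Remark 1, the resulting goal is provable exactly when the input is rejected. EXPSPACE is closed under complement, which proves hardness. The completeness statement follows with Theorem 2. ∎

**Remark 2.** The two sides of every goal constructed here have the same support. With ACI switched on, the prover closes each of them immediately by reflexivity.

## 7. Discussion

We have determined how to predict the success of the procedure of [4] under any selection of its four axioms. Provability is always decidable. Without associativity, however, a session on a small goal may succeed only after triply exponentially many steps. For the functors and axiom sets of Theorem 3, no doubly exponential cap on the number of steps distinguishes slow success from divergence.

The closest earlier results are the finiteness theorems modulo ACI [5, 19] and the examples of divergence in [4]. The effect of simplification rules on classical derivatives was studied experimentally in [16]. We know of no earlier decision procedure, or bound on terminating sessions, for the weaker sets of axioms.

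Several of our techniques have precedents. Induction on rank, with finite groups acting on images of equal rank, comes from the theory of finite matrix monoids [11, 6]; see [2] for recent developments. When $\mathsf A,\mathsf C\in T$ and $\mathsf I\notin T$, the maps $h_p$ are indeed nonnegative integer matrices. The elementary length bound of [6] uses exterior algebra. For trees we replace that step by the random algebras of Lemma 3, which use the classical linear representation of disjoint paths [12]. The weights in Lemma 4 follow [1, 14].

Programs over free terms with disequality guards were studied by Müller-Olm, Rüthing and Seidl [15], who decide the validity of equalities at program points. That commutativity introduces choices into equations is familiar from the NP-hardness of commutative matching [3]. Repeated squaring of counter bounds goes back to Lipton [9]. The use of a budget that eventually forces a lossy simulation to be exact comes from Mayr's work on lossy counter machines [13].

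Some cases remain open. With commutativity and without associativity, our bounds on proof size agree in their number of exponentials, but we only place provability between EXPSPACE-hardness and co-2NEXPTIME. An analogue of Lemma 4 for unordered trees would close this gap. For words and multisets, the bound of Theorem 1 is a tower of exponentials, and we do not claim that it is optimal. Finally, our lower bounds for deterministic automata use the unit axiom, and we do not know whether they hold without it.
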